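\documentclass[envcountreset]{llncs}
\usepackage{amsfonts,amsmath,amssymb,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}{Conjecture}
\newenvironment{proofof}[1]{\begin{trivlist}
\item[\hskip\labelsep{\itshape Proof of #1.}]}{\hfill$\square$\end{trivlist}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Deterministic uncoupled satisficing needs exponential recall in weakly acyclic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Game dynamics are satisficing if a player that is best-replying never changes its action. In a weakly acyclic game, randomized uncoupled satisficing players reach a pure Nash equilibrium from every initial state while recalling a single period of play. We ask how much recall stationary strategies need to do this without randomness. For $n$ players with two actions each, $\Omega(2^n/n)$ periods are necessary, even when best replies are unique, and $O(2^n)$ periods suffice. Without the satisficing requirement, three periods are known to suffice. Below the same $\Omega(2^n/n)$ threshold, randomized uncoupled satisficing dynamics need doubly exponential time in the worst case, whereas recall $O(n2^n)$ permits deterministic convergence in $O(n4^n)$ steps. On the two-action games in which the canonical randomized dynamics can always reach equilibrium with $s$ coin tosses, where $4n\le s\le 2^n/n^3$, the deterministic recall needed is $\Theta(s)$. With only three players, having $k$, $k$ and $2$ actions, weakly acyclic games already require deterministic recall $\Omega(\sqrt k/\log k)$.
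\end{abstract}

\section{Introduction}

A distributed system is self-stabilizing if it settles down no matter where it starts. When the system consists of players in a repeated game, a natural place to settle is a pure Nash equilibrium (PNE), and a natural constraint is that the dynamics be \emph{uncoupled}: no player's behavior may depend on another's payoffs~\cite{HM03}. Jaggard, Lutz, Schapira, and Wright~\cite{JLSW} asked how many periods of play such players must recall. Their answers are all small constants. Two periods suffice for randomized players~\cite{HM06}, and three suffice for deterministic players in every game that has a PNE~\cite[Theorem 14]{JLSW}. By this measure, randomness is worth very little.

The deterministic protocols of~\cite{JLSW} do give something up. In the \emph{canonical} one-period randomized dynamics $h$ of~\cite{HM06,JLSW}, a player that is best-replying stays where it is, and every other player picks an action at random. We call dynamics \emph{satisficing} if they obey the first half of this rule. When each player has two actions, these are best-reply dynamics in which a player may choose when to switch. The deterministic protocols are not satisficing. They march through the action profiles in a fixed order, and players abandon best replies to keep the search going.

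Satisficing players can be trapped away from equilibrium, so we consider games without such traps. A game is \emph{weakly acyclic} if from every profile some sequence of unilateral best replies leads to a PNE~\cite{Young93,FJS}. On these games, any two of the three properties \emph{uncoupled}, \emph{deterministic}, and \emph{satisficing} can be had with constant recall. The dynamics $h$ lack only determinism, and the three-period protocol lacks only satisficing. Players who know the whole game can follow a shortest best-reply path. This leaves the following question.

\begin{quotation}\emph{How much recall does it take for dynamics with all three properties to self-stabilize on weakly acyclic games?}\end{quotation}

\paragraph{Our results.}
All strategies in this paper are stationary. In Section~\ref{sec:lower} we show that no constant is enough, even for three players: weakly acyclic $k$-by-$k$-by-$2$ games require recall $\Omega(\sqrt k/\log k)$ (Theorem~\ref{thm:three}). Our main result is that $n$-player two-action games require recall $\Omega(2^n/n)$, even if best replies are unique (Theorem~\ref{thm:main}). Randomized uncoupled satisficing players with less recall than this can converge, but they need $2^{\Omega(2^n/n)}$ steps on some game. These bounds allow each player to use its entire utility function and unlimited computation.

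In Section~\ref{sec:upper} we show that the two-action bound is tight up to a factor of $n$. Recall $O(2^n)$ suffices, and recall $O(n2^n)$ suffices for convergence in $O(n4^n)$ steps (Theorem~\ref{thm:upper}). A finer parameter gives bounds that match up to a constant factor. On the two-action games in which $h$ can reach a PNE from every profile with at most $s$ coin tosses, the minimum recall is $\Theta(s)$ whenever $4n\le s\le 2^n/n^3$ (Theorem~\ref{thm:coins}).

\paragraph{Related work.}
Our model is that of Hart and Mas-Colell~\cite{HM06} and Jaggard et al.~\cite{JLSW}. Babichenko~\cite{Bab} studied the corresponding question for finite automata, also without a satisficing requirement. Random best-reply dynamics with inertia converge in weakly acyclic games~\cite{Young04}, and Yongacoglu et al.~\cite{YHAPY} characterized the games on which $h$ converges. Apt and Simon~\cite{AS} classified weakly acyclic games using central schedulers that choose which dissatisfied player moves.

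Conitzer and Sandholm~\cite{CS} and Hart and Mansour~\cite{HMan} bounded convergence time through communication complexity. Such bounds cannot exceed the size of the payoff tables, which is singly exponential in $n$. Long induced paths in the hypercube were used by Jaggard, Schapira, and Wright~\cite{JSW} for a communication bound, and by Anagnostides et al.~\cite{APPS} for a doubly exponential bound on fictitious play. We use them to build a combination lock, a device familiar from memory bounds for exploring directed graphs~\cite{FI}. Those bounds concern an explorer who does not know the graph. Our players jointly know all of it and can signal to one another by delaying their moves. We therefore split the combination between two players and apply a direct product theorem of the kind proved by Klauck~\cite{Klauck}. We know of no earlier superconstant lower bound on recall for the question above.

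\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$.

\paragraph{Games.}
A \emph{game} on a finite profile space $A=A_1\times\dots\times A_n$ is a tuple $U=(u_1,\dots,u_n)$ of functions $u_i:A\to\mathbb R$. Player $i$ is \emph{satisfied} at $a\in A$ if $a_i$ is a best reply to the other players' actions, and $Z(a)$ denotes the set of unsatisfied players. A \emph{PNE} is a profile with $Z(a)=\emptyset$. A game is \emph{generic} if best replies are always unique. In a \emph{best-reply path}, each step consists of one unsatisfied player switching to a best reply. A game is \emph{weakly acyclic} if such a path leads from every profile to a PNE. This is the narrowest of the usual definitions, so our lower bounds apply to the others as well.

A \emph{two-action game} has $A=\{0,1\}^n$. Every orientation of the edges of this cube defines a generic two-action game: on each edge in direction $i$, give player $i$ utility $1$ at the head and $0$ at the tail.

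\paragraph{Dynamics.}
With \emph{recall} $r$, the \emph{state} is the tuple of the $r$ latest profiles, and a \emph{strategy} for player $i$ maps states to distributions on $A_i$. At each step all players draw their next actions simultaneously and independently. A \emph{strategy mapping} $f$ assigns a strategy $f_i^U$ to each player in each game $U$ on $A$. It is \emph{uncoupled} if $f_i^U$ depends only on $u_i$, and \emph{deterministic} if all the distributions are point masses. It is \emph{satisficing} if a player that is satisfied at the latest profile always repeats its action.

The \emph{canonical} mapping $h$ is the satisficing mapping with recall $1$ in which each unsatisfied player draws its action uniformly. In a two-action game, $h$ tosses $|Z(a)|$ fair coins at $a$. The \emph{cost} of a two-action game is the least $s$ such that, from every profile, some run of $h$ reaches a PNE after at most $s$ tosses in total.

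\paragraph{Convergence.}
A mapping \emph{self-stabilizes} on $U$ if, from every state, play converges to a PNE with probability one. Satisficing players never leave a PNE, so for them it is enough to reach one. A mapping \emph{succeeds} on a class of games if it self-stabilizes on every member that has a PNE.

\section{Satisficing dynamics with short recall}\label{sec:lower}

Both lower bounds in this section come from one communication problem. Alice holds $x\in\{0,1\}^{[L]\times[W]}$ and Bob holds $y\in\{0,1\}^{[L]\times[W]}$. A \emph{solution} is a tuple $(j_1,\dots,j_L)$ with $x_{t,j_t}=y_{t,j_t}=1$ for all $t\in[L]$, and the pair $(x,y)$ is \emph{solvable} if it has one. Protocols may use public coins, and their output is a function of the coins and the transcript. A protocol has \emph{at most $M$ transcripts} if this holds for each value of the coins.

Informally, the next lemma says that if the communication per row is much less than $W$, then even the best of exponentially many protocols is unlikely to find a solution.

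\begin{lem}\label{lem:dpt}
Let $b\ge1$. For any $S$ protocols, each with at most $2^{bL}$ transcripts, there is a solvable pair on which each of them outputs a solution with probability at most $S\,(192b/W)^L$.
\end{lem}

This is a variant of Klauck's direct product theorem for search~\cite[Theorem 2]{Klauck}. We need the hard input to be solvable, and we need the dependence on $b/W$, so a proof is given in the appendix.

\subsection{Three-player games}

On generic $k$-by-$k$-by-$2$ games, $h$ always succeeds~\cite[Theorem 9]{JLSW}. We first consider weakly acyclic games of this size, allowing ties. They show the main idea in a simple form.

\begin{thm}\label{thm:three}
There is a constant $c>0$ such that, for all sufficiently large $k$, no deterministic uncoupled satisficing strategy mapping with recall $r\le c\sqrt k/\log k$ succeeds on all weakly acyclic $k$-by-$k$-by-$2$ games.
\end{thm}

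\begin{proofof}{Theorem \ref{thm:three}}
Suppose that $f$ is such a mapping. Let $L=\lceil\log(|A|^r+1)\rceil$, $b=2L$, and $W=384b$. Since $L=O(r\log k)$, we have $LW+1\le k$ if $c$ is small. We may therefore name the actions so that $A_1$ (the rows) contains $\{0\}\cup([L]\times[W])$, $A_2$ (the columns) contains $\{0,\dots,L\}$, and $A_3=\{0,1\}$.

Given $(x,y)$, each player has utility $0$ at the profiles listed below and utility $1$ elsewhere.
\begin{itemize}
\item Player 1: $(0,0,0)$; all $((t,j),t,0)$ with $x_{t,j}=1$; all $(a_1,a_2,1)$ with $a_1\ne0$.
\item Player 2: all $((t,j),t-1,0)$ with $y_{t,j}=1$; all $(a_1,a_2,1)$ with $a_2\ne0$.
\item Player 3: $(0,0,1)$; all $(a_1,a_2,0)$ except $o=(0,0,0)$ and $p=(0,L,0)$.
\end{itemize}
Every player can always obtain utility $1$, so it is unsatisfied exactly at its listed profiles. The only PNE is $p$. From any profile other than $o$ and $p$, a best-reply path leads to $o$ through $(0,0,1)$. If $(j_1,\dots,j_L)$ is a solution, then
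\[o,\ ((1,j_1),0,0),\ ((1,j_1),1,0),\ ((2,j_2),1,0),\ \dots,\ ((L,j_L),L,0),\ p\]
is a best-reply path. So the game is weakly acyclic whenever $(x,y)$ is solvable.

In that case the run from $(o,\dots,o)$ reaches $p$. Consider the part of it after the last visit to $o$. Player 3 can switch to $0$ only at $(0,0,1)$, where the others are satisfied, and this leads to $o$. Hence $a_3=0$ throughout this part. Players 1 and 2 are then never both unsatisfied. If both are satisfied then neither moves again, so the profile must be $p$. Thus they take turns, each turn lasting until its player is satisfied. For $t\in[L]$, a turn of player 1 in column $t-1$ must end in a row $(t,j_t)$ with $y_{t,j_t}=1$. The next turn of player 2 must end in column $t$, with $x_{t,j_t}=1$. The first $2L$ turns therefore reveal a solution.

For each state $\xi$, define a protocol that simulates $2L$ turns starting from $\xi$. Alice knows $u_1$, and hence $f_1^U$. She simulates each turn of player 1 with the other actions held fixed, and she sends the resulting state, or ``abort'' if the turn never ends. Bob does the same for player 2. The output is read from the rows. These are $|A|^r<2^L$ deterministic protocols, each with at most $(|A|^r+1)^{2L}\le2^{bL}$ transcripts, and on every solvable pair one of them finds a solution. Since $(192b/W)^L=2^{-L}$, this contradicts Lemma~\ref{lem:dpt}.
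\end{proofof}

\subsection{Two-action games}

In the last proof, Alice and Bob sent an entire state at each turn. With two actions we can arrange that each of them makes one move per row of the input, and that only the timing of this move carries information.

\begin{thm}\label{thm:main}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$, with $R=c2^n/n$. Let $f$ be an uncoupled satisficing strategy mapping for $n$-player two-action games with recall at most $R$. Then there are a generic weakly acyclic game and an initial state from which $f$ reaches a PNE within $2^R$ steps with probability at most $2^{-R}$. If $f$ is deterministic, it never reaches a PNE from that state.
\end{thm}

We first describe the games. We use the snake-in-the-box theorem~\cite{Evd,AK}: there is a constant $\lambda>0$ such that every cube $\{0,1\}^d$ has an induced path with at least $\lambda2^d$ vertices. Call positive integers $m,K,L$ \emph{feasible} for $n$ if $m$ is even and
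\[K+2L\le\lambda2^{d-1},\qquad\text{where } d=n-m-3\ge2.\]
There are one \emph{resetter}, two \emph{gatekeepers} $\alpha$ and $\beta$, $d$ \emph{clock} players, and $m$ \emph{register} players. We write a profile as $(\rho,v,z)$. Here $\rho$ is the resetter's action, $v\in\{0,1\}^{2+d}$ lists the actions of $\alpha$, $\beta$ and the clock, and $z\in\{0,1\}^m$ is the register. Let $W=2^{m-1}$, and identify $[W]$ with the set of \emph{even} registers, those with an even number of ones.

Take an induced path with $K+2L$ vertices in $\{0,1\}^{d-1}\times\{0\}$, translated to start at $0$, and extend it by one step in the last coordinate. This gives an induced path $w_{-K},\dots,w_{2L}$ in $\{0,1\}^d$ in which $w_{-K}=0$ and only $w_{2L}$ has last coordinate $1$. The \emph{track} is the path $v_{-K},\dots,v_{4L}$ defined as follows. For $i\le0$, let $v_i=(0,0,w_i)$. For $t\in[L]$, with $e=t\bmod2$ and $\bar e=1-e$, let
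\begin{align*}
v_{4t-3}&=(\bar e,\bar e,w_{2t-1}),& v_{4t-2}&=(e,\bar e,w_{2t-1}),\\
v_{4t-1}&=(e,e,w_{2t-1}),& v_{4t}&=(e,e,w_{2t}).
\end{align*}
The track is also an induced path. Indeed, $v_{4t-3}$ and $v_{4t-1}$ differ in two coordinates, and track vertices over consecutive clock values have the same gatekeeper actions only if they are consecutive on the track. The edge $v_{4t-3}v_{4t-2}$ is \emph{$\alpha$'s $t$th gate}, and $v_{4t-2}v_{4t-1}$ is \emph{$\beta$'s $t$th gate}.

For a pair $(x,y)$, the generic game $U^{x,y}$ is given by the following orientation.
\begin{enumerate}[(G1)]
\item The resetter prefers $0$ if $(v,z)$ is $(0,0)$ or $(v_{4L},0)$, and it prefers $1$ otherwise.
\item When $\rho=1$, every other player prefers $0$.
\item When $\rho=0$, an edge that changes $v$ points to the track if exactly one of its ends is on the track, and toward action $0$ if neither is. Track edges other than gates point forward. The $t$th gate of $\alpha$ points forward if and only if $z$ is even and $x_{t,z}=1$. The $t$th gate of $\beta$ points forward if and only if $z$ is even and $y_{t,z}=1$.
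\item When $\rho=0$ and $v=v_{4t-4}$ for some $t\in[L]$, the register players play matching pennies in $m/2$ fixed pairs. When $\rho=0$ and $v\in\{v_{4t-3},v_{4t-2},v_{4t-1}\}$, each of them prefers the action that makes $z$ even. Otherwise they prefer $0$.
\end{enumerate}
Only $u_\alpha$ depends on $x$, and only $u_\beta$ depends on $y$. Let $o=(0,0,0)$ and $p=(0,v_{4L},0)$.

Informally, play leaves $o$ along a corridor of length $K$ and then goes through $L$ stages. In each stage the register selects an index and is frozen while both gatekeepers check it. If either refuses, the only way out is for the resetter to send everyone back to $o$. The first lemma records that the correct indices do lead to equilibrium. Its proof is in the appendix.

\begin{lem}\label{lem:game}
The only PNE of $U^{x,y}$ is $p$. If $(x,y)$ is solvable, then $U^{x,y}$ is weakly acyclic and has cost at most $3n+2K+9Lm$.
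\end{lem}

The second lemma says that the players cannot find those indices. They carry at most $r$ bits through the corridor, and a gatekeeper reveals only $O(n)$ bits at each gate.

\begin{lem}\label{lem:key}
Let $m,K,L$ be feasible, let $f$ be an uncoupled satisficing strategy mapping with recall $r\le K$, and let $\varepsilon=2^r(384n/W)^L$. There is a solvable pair $(x,y)$ such that, for every $T$, the run of $f$ on $U^{x,y}$ from $(o,\dots,o)$ reaches $p$ within $T$ steps with probability at most $T\varepsilon$. If $f$ is deterministic and $\varepsilon<1$, this run never reaches $p$.
\end{lem}

\begin{proofof}{Lemma \ref{lem:key}}
Call the profiles $(0,v_{4L-1},z)$ \emph{final}. We claim that up to and including the first final profile of the run,
\begin{enumerate}[(i)]
\item the last clock coordinate is $0$, and
\item whenever $\rho=0$, $v$ is on the track and the track edge behind $v$, if there is one, points forward.
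\end{enumerate}
Both hold at $o$. Suppose they hold at a profile that is not final. If $\rho=1$, the other players can only switch to $0$. By (i), the resetter is unsatisfied only at $(1,0,0)$, where nobody else can move. So $\rho$ returns to $0$ only at $o$.

If $\rho=0$, then by (ii) and (G3), $v$ either stays put or advances one position, and it does not reach $v_{4L}$. A track edge can point backward only if it is a gate. A gate of stage $t$ is crossed only when it points forward, so $z$ is then even. By (G4) and satisficing, $z$ does not change in that step, or in any later step until $v$ reaches $v_{4t}$ or $\rho$ becomes $1$. So the gate still points forward while it is the edge behind $v$. This proves the claim.

An \emph{attempt} begins whenever the profile changes from $(0,v_{-1},0)$ to $(0,v_0,0)$. It is \emph{successful} if it reaches a final profile before $\rho$ becomes $1$. The register stays at $0$ in the corridor, so by the claim the run can reach $p$ only after a successful attempt. In such an attempt both gates of stage $t$ are crossed with the same register, and these $L$ registers form a solution.

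When an attempt begins, the run has taken at least $K\ge r$ steps since it was last at $o$. Each of them either repeated a profile $(0,v_i,0)$ or advanced it to $(0,v_{i+1},0)$. The state is thus determined by which of the last $r-1$ steps were advances. So it lies in a set $\Xi$ of at most $2^r$ states that does not depend on $(x,y)$. For $\xi\in\Xi$, let $q_\xi(x,y)$ be the probability that an attempt beginning in $\xi$ is successful.

Alice and Bob can simulate such an attempt with public coins. By uncoupledness, both know the strategies of all players other than the gatekeepers, Alice knows that of $\alpha$, and Bob knows that of $\beta$. They keep a common copy of the state and distinguish three cases.
\begin{enumerate}
\item The profile is $a=(0,v_{4t-3},z)$ with $z$ even. Only $\alpha$ and the resetter can be unsatisfied. Alice simulates these two, using a fresh sequence of coins, until one of them moves. If the resetter moves, or if neither ever does, she sends ``abort.'' Otherwise she sends $\min\{\ell,r-1\}$, where $\ell$ is the number of steps in which nobody moved. The history has grown by $\ell$ copies of $a$ followed by $(0,v_{4t-2},z)$, so Bob can compute the new state.
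\item The profile is $(0,v_{4t-2},z)$. Then $z$ is even, and only $\beta$ and the resetter can be unsatisfied. Bob acts as Alice did in case 1.
\item At every other profile of the attempt, both gatekeepers are satisfied and stay put. Alice and Bob simulate the step without communicating.
\end{enumerate}
If the attempt is successful, they output the $L$ registers. Otherwise the output is arbitrary. (Whether case 3 continues forever is determined by the coins and the transcript.) This protocol finds a solution with probability at least $q_\xi(x,y)$. It sends at most $2L$ messages, each with $r+1\le2^n$ possible values.

Lemma~\ref{lem:dpt} with $b=2n$ now gives a solvable pair with $q_\xi(x,y)\le\varepsilon$ for all $\xi\in\Xi$. For each time, the Markov property shows that a successful attempt begins at that time with probability at most $\varepsilon$. A union bound gives $T\varepsilon$. If $f$ is deterministic, each $q_\xi(x,y)$ is $0$ or $1$, so $\varepsilon<1$ forces all of them to be $0$.
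\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}}
Let $m$ be the least even number with $W=2^{m-1}\ge3072n$, and let $K=L=\lfloor\lambda2^{n-m-4}/3\rfloor$. For large $n$ these are feasible and $L=\Omega(2^n/n)$. Choose $c$ so that $R\le L$. In Lemma~\ref{lem:key} we then have $\varepsilon\le2^L8^{-L}\le4^{-R}$. The game it provides is generic and, by Lemma~\ref{lem:game}, weakly acyclic with unique PNE $p$. Taking $T=2^R$ completes the proof.
\end{proofof}

\section{Satisficing dynamics with long recall}\label{sec:upper}

Throughout this section, $A=\{0,1\}^n$. The protocols of~\cite{JLSW} keep their place in a search by choosing which profiles to play. Satisficing players cannot choose freely, but they can still choose how long to wait. We show that this is enough to turn recall into memory at a constant rate.

\subsection{Positive results}

\begin{thm}\label{thm:upper}
There are deterministic uncoupled satisficing strategy mappings for $n$-player two-action games with each of the following guarantees.
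\begin{enumerate}[(a)]
\item Recall $O(2^n)$, and success on all weakly acyclic games.
\item Recall $O(n2^n)$, and convergence within $O(n4^n)$ steps from every state of every weakly acyclic game.
\item For any given integer $s\ge1$, recall $O(n+s)$, and success on all games of cost at most $s$.
\end{enumerate}
\end{thm}

Every two-action game on which $h$ self-stabilizes has cost at most $n2^n$, so by (c), recall $O(n2^n)$ suffices for that larger class too.

The proof uses an intermediate model. A \emph{$B$-bit scheduler} has a memory $q\in\{0,1\}^B$, a rule $I(q,a)\subseteq[n]$ for inviting players, and an update rule $\delta(q,a,a')$. Neither rule depends on the game. At a profile $a$ that is not a PNE, the scheduler makes a \emph{hop}. The players in $Z(a)\cap I(q,a)$ switch, unless this set is empty, in which case all of $Z(a)$ switches. If the new profile is $a'$, the memory becomes $\delta(q,a,a')$. The scheduler \emph{solves} a game in $H$ hops if it reaches a PNE within $H$ hops from every $(q,a)$. When we describe a memory informally, unused bit patterns are read as some fixed valid value.

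We need two lemmas, both proved in the appendix. The first says that the players can run a scheduler themselves. They write its memory, one bit per move, in the lengths of their pauses, and they rewrite it before it passes out of recall.

\begin{lem}\label{lem:tape}
For every $B$-bit scheduler with $B\ge1$, there is a deterministic uncoupled satisficing strategy mapping with recall $12B+13$ that has the following property. In every game that the scheduler solves in $H$ hops, it reaches a PNE from every state within $O(B+H)$ steps.
\end{lem}

A \emph{plan} is a scheduler together with an initial memory value. The second lemma adapts the universal traversal sequences of Aleliunas et al.~\cite{AKLLR}. Like theirs, its proof is probabilistic.

\begin{lem}\label{lem:list}
Let $\mathcal C$ be a class of games, and let $s,H\ge1$ be integers. Suppose that, for some distribution on $B$-bit plans, a random plan reaches a PNE within $H$ hops with probability at least $2^{-s}$, from every profile of every game in $\mathcal C$. Then some scheduler with $O(B+s+n+\log H)$ bits solves every game in $\mathcal C$.
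\end{lem}

\begin{proofof}{Theorem \ref{thm:upper}}
By Lemma~\ref{lem:tape} it suffices to give schedulers. Write $a^{\oplus i}$ for $a$ with player $i$'s action switched.

(a) Consider the plans whose memory is a set $P\subseteq A$. At $a$, such a plan invites the players $i$ with $a^{\oplus i}\in P$, and it then deletes the new profile from $P$. Let $a^0,\dots,a^\ell$ be a shortest best-reply path from $a^0$ to a PNE, and suppose that initially $P=\{a^1,\dots,a^\ell\}$. If the plan has followed the path as far as $a^t$, then $P=\{a^{t+1},\dots,a^\ell\}$. By minimality, $a^{t+1}$ is the only member of $P$ to which an unsatisfied player can move. So the plan follows the whole path. A uniformly random $P$ equals this set with probability $2^{-2^n}$, and Lemma~\ref{lem:list} applies with $B=s=H=2^n$.

(b) The scheduler keeps a map that labels every pair $(a,i)$ \emph{open}, \emph{closed}, or \emph{unknown}. This takes $2n2^n$ bits. A \emph{route} is a possibly empty sequence of steps $a\to a^{\oplus i}$ along pairs labeled open, leading from the current profile to a profile that has an unknown pair.

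If there is a route, the scheduler takes a shortest one and invites only its first mover $i$. If that route is empty, it invites only one player $i$ whose pair at the current profile is unknown. After the hop from $a$, it labels $(a,i)$ open if $i$ moved and closed otherwise. This label is \emph{correct}, meaning that it is open exactly when $i\in Z(a)$. If there is no route, the scheduler invites nobody and erases the map, making every label unknown.

Between erasures, correct labels stay correct. Each hop either creates a new correct label, or leaves the map unchanged and shortens the shortest route. A shortest route has fewer than $2^n$ steps. So at most $(n2^n+1)2^n$ hops pass without an erasure or a PNE.

After an erasure, every label is correct or unknown, and all pairs at a PNE remain unknown. Follow a best-reply path from the current profile toward a PNE, stopping at the first profile that has an unknown pair. This is a route, so there is no second erasure. The game is therefore solved in $O(n4^n)$ hops.

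(c) Choose independent uniform sets $I_1,\dots,I_s\subseteq[n]$, and let the plan invite $I_t$ at its $t$th hop. Its memory is a counter. From any profile $a^0$, take a run of $h$ that reaches a PNE with at most $s$ tosses, and delete the steps in which nobody moves. What remains is a sequence $a^0,\dots,a^\ell$ with $\ell\le\sum_{t<\ell}|Z(a^t)|\le s$. The plan reproduces it if each $I_{t+1}\cap Z(a^t)$ is the set of players that move at $a^t$. This has probability $\prod_{t<\ell}2^{-|Z(a^t)|}\ge2^{-s}$, so Lemma~\ref{lem:list} applies with $H=s$.
\end{proofof}

\subsection{Recall per coin toss}

Part (c) replaces each coin toss of $h$ by a constant number of periods of recall. Over a wide range of $s$, no better rate is possible.

\begin{thm}\label{thm:coins}
Let $n$ be sufficiently large, and let $s$ be an integer with $4n\le s\le2^n/n^3$. The minimum recall of a deterministic uncoupled satisficing strategy mapping that succeeds on all $n$-player two-action games of cost at most $s$ is $\Theta(s)$, with absolute constants. The same holds if the games are also required to be generic and weakly acyclic.
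\end{thm}

\begin{proofof}{Theorem \ref{thm:coins}}
The upper bound is Theorem~\ref{thm:upper}(c). For the lower bound, let $m$ be the least even number with $W=2^{m-1}\ge(384n)^2$, and let
\[L=\left\lfloor\frac{s-3n}{11m}\right\rfloor,\qquad K=Lm.\]
Since $m=O(\log n)$ and $s-3n\ge s/4$, we have $Lm\ge s/88$ for large $n$. The parameters are feasible, because $K+2L\le s\le2^n/n^3$ while $2^{d-1}=\Omega(2^n/n^2)$. By Lemma~\ref{lem:game}, every solvable pair gives a generic weakly acyclic game of cost at most $3n+11Lm\le s$. If the recall is at most $Lm/4$, then in Lemma~\ref{lem:key}
\[\varepsilon\le2^{Lm/4}\,W^{-L/2}=2^{L(2-m)/4}<1,\]
so the mapping fails on one of these games. The recall must therefore exceed $s/352$.
\end{proofof}

\section{Future Directions}

A factor of $n$ separates Theorem~\ref{thm:main} from Theorem~\ref{thm:upper}(a). It arises because a gatekeeper can convey about $n$ bits with one exponentially long pause. We expect that the upper bound is the truth.

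\begin{conj}
Every deterministic uncoupled satisficing strategy mapping that succeeds on all weakly acyclic $n$-player two-action games has recall $\Omega(2^n)$.
\end{conj}

We have not determined the right order of growth for three players, or whether two players need unbounded recall. Our proofs also rely on a player staying put whenever it is satisfied at the \emph{latest} profile. It would be interesting to know what happens if a player may switch to any action that is a best reply to some profile it recalls.

\appendix
\section*{Appendix}

The proof of Lemma~\ref{lem:dpt} follows the outline of Klauck~\cite{Klauck}. We delete the output positions from each rectangle of a protocol, show that what remains keeps its weight when intersections become more frequent, and use the fact that the rectangles are disjoint. The middle step is the next lemma. Its proof writes the input distribution as a mixture of products, as in~\cite{Raz,BJKS}.

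For $0\le\tau\le1/8$, define a distribution on pairs of bits by
\[\mu_\tau(0,0)=\tfrac12+\tau,\qquad\mu_\tau(0,1)=\mu_\tau(1,0)=\tfrac14-\tau,\qquad\mu_\tau(1,1)=\tau.\]
We also write $\mu_\tau$ for the distribution on pairs of strings whose coordinates $(x_k,y_k)$ are independent with this law.

\begin{lem}\label{lem:rect}
For every rectangle $Q=X\times Y$ with $X,Y\subseteq\{0,1\}^N$ and every $\tau\in[0,1/8]$, we have $\mu_\tau(Q)\ge\mu_0(Q)^{\exp(48\tau)}$.
\end{lem}

\begin{proofof}{Lemma \ref{lem:rect}}
Let $F(\tau)=\mu_\tau(Q)$. We may assume $F(0)>0$, and then $F>0$ on $[0,1/8]$. It suffices to show that
\begin{equation}\label{eq:ode}
-F'\le48\,F\ln(1/F),
\end{equation}
since $G=\ln(1/F)$ then satisfies $G'\le48G$, and so $G(\tau)\le e^{48\tau}G(0)$.

Generate each coordinate by first drawing an independent type $D_k$. In type 1, $x_k$ is uniform and $y_k=0$. In type 2, $x_k=0$ and $y_k$ is uniform. Each of these has probability $\frac12-2\tau\ge\frac14$. The two remaining types fix $(x_k,y_k)$ to $(0,0)$ and $(1,1)$, and they have probabilities $3\tau$ and $\tau$. This produces $\mu_\tau$, and given $D=(D_1,\dots,D_N)$, all $2N$ bits are independent.

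Fix $k$ and condition on the types of the other coordinates. For $i\in\{0,1\}$, let $\varphi_i$ be the probability that $x\in X$ when $x_k$ is set to $i$, and let $\psi_i$ be the probability that $y\in Y$ when $y_k$ is set to $i$. With $0/0=0$, define the random variables
\[\Delta_k=(\varphi_1-\varphi_0)(\psi_1-\psi_0),\qquad
V_k=\frac{\psi_0(\varphi_1-\varphi_0)^2}{\varphi_0+\varphi_1}+\frac{\varphi_0(\psi_1-\psi_0)^2}{\psi_0+\psi_1}.\]
The product rule gives $F'=\sum_k\E\Delta_k$.

We first show that $-\Delta_k\le3V_k$. This is clear if $\Delta_k\ge0$. Otherwise, by symmetry, assume that $u=\varphi_1-\varphi_0>0$ and $v=\psi_0-\psi_1>0$. Then
\[V_k\ge\frac{\psi_0u^2}{2\varphi_0+u}+\frac{\varphi_0v^2}{2\psi_0}.\]
If $u\ge\varphi_0$, the first term is at least $\psi_0u/3\ge uv/3$. If $u<\varphi_0$, the first term is at least $\psi_0u^2/(3\varphi_0)$, and the AM--GM inequality gives $V_k\ge2uv/\sqrt6\ge uv/3$.

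Next we bound $\sum_k\E V_k$. Let $F_D=\Pr(Q\mid D)$. When $F_D>0$, let $\kappa_k$ be the relative entropy of the law of $(x_k,y_k)$ given $D$ and $Q$ from its law given $D$. When $F_D=0$, let $\kappa_k=0$. Relative entropy from a product measure is superadditive, so
\[\sum_kF_D\kappa_k\le F_D\ln(1/F_D).\]
If $D_k=1$, then $F_D=\psi_0(\varphi_0+\varphi_1)/2$. When this is positive, conditioning on $Q$ changes the law of $x_k$ from uniform to $(\varphi_0,\varphi_1)/(\varphi_0+\varphi_1)$. Pinsker's inequality gives
\[F_D\kappa_k\ge\frac{\psi_0(\varphi_1-\varphi_0)^2}{4(\varphi_0+\varphi_1)},\]
and both sides vanish when $F_D=0$. The symmetric bound holds if $D_k=2$. Since $D_k$ is independent of the other types, $\E[F_D\kappa_k]\ge\E V_k/16$. By the concavity of $t\ln(1/t)$,
\[-F'\le3\sum_k\E V_k\le48\,\E[F_D\ln(1/F_D)]\le48\,F\ln(1/F),\]
which is~\eqref{eq:ode}.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:dpt}}
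Draw $(x,y)$ from $\mu_0$, choose $J\in[W]^L$ uniformly and independently, and overwrite $x_{t,J_t}$ and $y_{t,J_t}$ with $1$ for every $t$. Call the resulting distribution $\nu$. Under $\nu$, the unique solution is $J$. We show that each protocol outputs $J$ with probability at most $(192b/W)^L$. Then for some pair in the support of $\nu$, the sum of the $S$ success probabilities is at most $S(192b/W)^L$, which proves the lemma.

Fix the coins. The protocol partitions the set of all pairs into $M\le2^{bL}$ rectangles $Q$, each with an output $j(Q)\in[W]^L$. Let $Q'$ be the set of assignments to the coordinates outside $\{(t,j_t(Q)):t\in[L]\}$ that lie in $Q$ when these $L$ coordinates are set to $(1,1)$. This is again a rectangle. The probability of success under $\nu$ is
\[\gamma=W^{-L}\sum_Q\mu_0(Q').\]
Let $\tau=1/(96b)$ and $\theta=e^{48\tau}$, so that $1\le\theta\le1+1/b$. By Lemma~\ref{lem:rect} and the convexity of $t^\theta$,
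\[1=\sum_Q\mu_\tau(Q)\ge\tau^L\sum_Q\mu_\tau(Q')\ge\tau^L\sum_Q\mu_0(Q')^\theta\ge\tau^LM^{1-\theta}(\gamma W^L)^\theta.\]
Hence $(\gamma W^L)^\theta\le M^{1/b}\tau^{-L}\le(192b)^L$. The right side is at least $1$ and $\theta\ge1$, so $\gamma W^L\le(192b)^L$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:game}}
When $\rho=1$, any other player with action $1$ is unsatisfied, and if there is none then the resetter is unsatisfied. When $\rho=0$, the resetter is unsatisfied except at $o$ and $p$. A clock player is unsatisfied at $o$, and everyone is satisfied at $p$. So $p$ is the only PNE.

Let $(j_1,\dots,j_L)$ be a solution. We describe a run of $h$ and count its tosses.
\begin{enumerate}
\item From any profile other than $o$ and $p$, the resetter switches to $1$ if necessary, then all other players go to $0$, and then the resetter switches to $0$. This reaches $o$ with at most $2n+1$ tosses.
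\item The clock advances to $v_0$. Only the resetter and one clock player can be unsatisfied at each step, so this takes at most $2K$ tosses.
\item At $v_{4t-4}$ there are $m/2+2$ unsatisfied players. Best replies in matching pennies form a directed $4$-cycle, so the register can reach $j_t$ in at most three steps. In one more step the clock advances. Three further steps, with two tosses each, cross both gates and reach $v_{4t}$. The stage takes at most $2m+14\le9m$ tosses.
\item At $v_{4L}$ the register goes to $0$, with at most $m+1$ tosses.
\end{enumerate}
Since $m+2\le n$, the total is at most $3n+2K+9Lm$. Players that move together in this run do not affect one another's preferences, so their moves can also be made one at a time. This gives a best-reply path to $p$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:tape}}
Cut the history into maximal \emph{blocks} of equal profiles. A \emph{move} is the passage from one block to the next. Its \emph{symbol} is the length, modulo $3$, of the block that it ends. We call the symbols $0$ and $1$ \emph{bits} and the symbol $2$ a \emph{separator}.

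If the state contains at least $2B+2$ moves, then the last $2B+1$ moves and their symbols are visible. From these alone the players compute a set $J\subseteq[n]$ and a symbol to be written, by a rule given below. In other states they take $J=\emptyset$ and the symbol $0$. Let $\sigma\in\{1,2,3\}$ be congruent to the symbol modulo $3$, and let $\ell$ be the length of the last block of the state. A satisfied player stays put. An unsatisfied player $i$ switches if and only if
\[(i\in J\text{ and }\ell=\sigma)\quad\text{or}\quad\ell\ge\sigma+3.\]
This mapping is deterministic, uncoupled, and satisficing.

Consider a run that has not yet reached a PNE. Unsatisfied players always switch when $\ell\ge6$, so a move occurs at least every six steps. Once the run has made $2B+2$ moves, the last $2B+2$ moves always lie within the last $1+6(2B+1)+6=12B+13$ profiles. From then on, $J$ and $\sigma$ are constant during each block. A block at $a$ ends at length $\sigma$ with a switch by $Z(a)\cap J$ if that set is nonempty. Otherwise it ends at length $\sigma+3$ with a switch by $Z(a)$. In both cases the intended symbol is written, and the profile changes as in a hop that invites $J$.

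We now give the rule. Among the last $2B+1$ symbols, let $j$ be the number that follow the last separator, with $j=2B+1$ if there is no separator. Call the state \emph{readable} if $j\le B$ and the $B$ symbols just before the last separator are all bits. In that case let $q_0\in\{0,1\}^B$ be the word they spell. The players treat $q_0$ as the scheduler's memory just before the first of those $B$ moves, and they apply $\delta$ along all the moves observed since. This gives a value $q_1$ just after the separator and a current value $q$.

In a readable state with latest profile $a$, the players take $J=I(q,a)$. Otherwise they take $J=\emptyset$. If $j\ge B$, they write a separator. If $j<B$, they write bit $j+1$ of $q_1$ in a readable state and $0$ otherwise.

Within $B+1$ further moves a separator is written. After it, the symbols come in \emph{frames} of $B$ bits followed by a separator. Once the first frame is complete, the state is always readable. During each later frame, $q_1$ is fixed and equals the value of $q$ at the start of the frame, and the frame spells $q_1$. When the frame ends, the players begin to replay from this word, at the point in the history where it was the value of $q$. So $q$ changes according to $\delta$ at every move, including the last move of a frame.

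After at most $4B+4$ moves in all, the run is therefore a sequence of hops of the scheduler from some $(q,a)$. It reaches a PNE within $H$ more moves, each of which takes at most six steps.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:list}}
Let $M=2^s(n2^n+n)$. Draw $M$ plans independently and run them in order, each for $H$ hops from its own initial memory. For a fixed game in $\mathcal C$ and a fixed starting profile, the probability that no PNE is reached is at most $(1-2^{-s})^M\le e^{-(n2^n+n)}$.

The outcome depends on the game only through the map $a\mapsto Z(a)$. There are at most $2^{n2^n}$ such maps and $2^n$ starting profiles. By a union bound, some list of $M$ plans reaches a PNE from every profile of every game in $\mathcal C$.

The scheduler runs this list cyclically. It stores a position in the list, a hop counter, and the memory of the current plan, which takes $O(B+s+n+\log H)$ bits. From any memory value it reaches a PNE or the start of the list within $MH$ hops, and from the start of the list it reaches a PNE within $MH$ more.
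\end{proofof}

\end{document}
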